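# Lagrange Stability with Incommensurate Periods: A Diophantine Criterion for Odd Quasi-Periodic Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers feedback systems with several sector bounded nonlinearities which are periodic in the state. The linear part has a single zero eigenvalue and satisfies the pseudo-$H_\infty$ condition of Ouyang, Petersen and Ugrinovskii. Such a system is known to be Lagrange stable when the periods are commensurate, and the paper asks what happens when they are not. The nonlinearities are taken to be quasi-periodic in time, with frequency vector $\omega$. Provided that each of them drives the zero mode, the system is shown to be Lagrange stable for all smooth odd nonlinearities if and only if the periods are commensurate or $\omega$ is Diophantine. No arithmetic condition is needed for odd $C^1$ nonlinearities which are periodic or constant in time, or for $C^1$ nonlinearities giving a non-zero top Lyapunov exponent at the origin. For these classes, the rationality condition can be removed from pseudo-$H_\infty$ Lagrange stabilization. A belt-coupled rotor serves as an example.

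## I. Introduction

Phase-locked loops, synchronous machines and coupled pendulums are modelled by a linear system in feedback with nonlinearities which are periodic in the state. The state matrix of such a model is singular, and a solution may drift without bound along its null vector. A first task of analysis or design is to exclude this drift, that is, to establish Lagrange stability. The classical tool is Leonov's method of invariant cones [2]. A frequency inequality gives an invariant cone at the origin, and a translation symmetry gives copies of this cone which enclose every solution.

Ouyang, Petersen and Ugrinovskii [1] developed a pseudo-$H_\infty$ theory which turns this method into a synthesis procedure for systems with several nonlinearities. In that setting, the translation symmetry requires the periods, measured along the null vector, to be commensurate. Their Lagrange stabilizing controllers are therefore subject to a *rationality condition*, which fails for almost all values of the periods. When the zero mode is uncontrollable, [1] gives conditions under which the controller can be tuned to satisfy it, but an arbitrarily small error in a period destroys it again. When the zero mode is unobservable, the controller has no influence on it. This paper asks whether Lagrange stability survives if the frequency inequality is kept and the rationality condition is dropped.

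For nonlinearities of one sign it need not survive (Remark 4.2). However, typical nonlinearities such as $p(t)\sin z$ are odd, and for odd nonlinearities the answer depends on the arithmetic of the time dependence. Suppose that this dependence is quasi-periodic with frequency vector $\omega$, and that every nonlinearity drives the zero mode. Our main result, Theorem 4.3, states that all smooth odd nonlinearities in the sector give a Lagrange stable system if and only if the periods are commensurate or $\omega$ is Diophantine. Thus a condition which almost always fails is replaced by one which almost always holds, and the replacement cannot be weakened. The arithmetic matters only when the top Lyapunov exponent at the origin is zero. Otherwise we obtain, without oddness, a bound which is locally uniform in the periods.

We know of no earlier result on this question. The cell structure method of [3] relies on periodicity of the vector field. Criteria based on periodic Lyapunov functionals [4] use different frequency inequalities and integrals of time-invariant nonlinearities. Dominance theory [5] describes solutions which are already known to be bounded. The closest work without spatial periodicity is [6], on rotation numbers of maps of the line with almost periodic displacement. Diophantine conditions are used in [7], [8] to prove Lagrange stability of Hamiltonian and reversible second order equations, by means of invariant tori which enclose the orbits. Our systems are dissipative and of arbitrary order, and the tori which we construct need not be invariant. They carry the vertices of moving cones.

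Several ideas are borrowed from dynamical systems. The use of a counterterm is due to Moser [9] and Rüssmann [10]; see [11] for dissipative versions. Deducing stability from a Diophantine condition without any nondegeneracy assumption follows the pattern of Herman's last geometric theorem [12]. The unbounded solutions are built by successive approximations in the manner of Anosov and Katok [13], arranged so that the feedback structure is preserved exactly.

Section II formulates the problem, and Section III develops cones with moving vertices. Section IV contains the main results, and Section V applies them to controller synthesis. Section VI gives an example and Section VII concludes. The proofs are collected in the Appendix.

*Notation:* $\mathcal R$ and $\mathcal Z$ are the real numbers and the integers, $\mathbb T^k=\mathcal R^k/\mathcal Z^k$, and $|\cdot|$ is the Euclidean norm. For a function $g$ on a torus, $\langle g\rangle$ is its mean, $\|g\|_r$ is its $C^r$ norm, and $\partial_\omega g(\psi)=\frac{d}{dt}g(\psi+\omega t)|_{t=0}$. For a vector $\tau$, $M_\tau=\mathrm{diag}[\tau_1,\dots,\tau_m]$. Smooth means $C^\infty$.

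## II. Problem Formulation

### A. Systems with Periodic Nonlinearities

Consider the system

$$\dot x=Ax+Bw+f(t),\qquad z=Cx,\qquad w_i=\phi_i(\omega t,z_i),\quad i=1,\dots,m, \tag{1}$$

where $x\in\mathcal R^n$. The columns of $B$ are $B_i$ and the rows of $C$ are $C_i$. The disturbance $f$ is bounded and continuous, and it is zero unless stated otherwise. The entries of $\omega\in\mathcal R^k$ are rationally independent.

Fix periods $\Delta_i>0$ and sector bounds $\mu_i>0$. For $r=1$ or $r=\infty$, let $\Phi^r$ be the set of all $\phi=(\phi_1,\dots,\phi_m)$ with $\phi_i\in C^r(\mathbb T^k\times\mathcal R)$ and

$$\phi_i(\psi,z+\Delta_i)=\phi_i(\psi,z),\qquad |\phi_i(\psi,z)|\le\mu_i|z|. \tag{2}$$

No slope restriction is imposed. We call $\phi$ *odd* if $\phi_i(\psi,-z)=-\phi_i(\psi,z)$ for all $i$. The case $k=1$ covers time-periodic and time-invariant nonlinearities.

**Definition 2.1.** The system (1) is *Lagrange stable* if every solution is bounded in forward time.

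**Definition 2.2.** The vector $\omega$ is *Diophantine* if there exist $c,r>0$ such that $|q^T\omega|\ge c|q|^{-r}$ for all non-zero $q\in\mathcal Z^k$. Otherwise it is *Liouville*.

Almost every $\omega$ is Diophantine, and for $k=1$ every $\omega$ is.

Let $G(s)=C(sI-A)^{-1}B$. The following closed-loop property is the one delivered by the synthesis in [1].

**Assumption 2.1.** The matrix $A$ is singular, and there exist $\lambda>0$ and $\tau_1,\dots,\tau_m>0$ such that:

(i) $A+\lambda I$ has one eigenvalue in the open right half plane and $n-1$ in the open left half plane;

(ii) $G(s)^*M_\tau G(s)<M_\mu^{-1}M_\tau M_\mu^{-1}$ whenever $\mathrm{Re}\,s=-\lambda$.

Zero is then a simple eigenvalue of $A$. Fix vectors $d,\ell$ with $Ad=0$, $\ell^TA=0$ and $\ell^Td=1$.

### B. The Rationality Condition

Put $\Delta=\mathrm{diag}[\Delta_1,\dots,\Delta_m]$ and $\nu=\Delta^{-1}Cd$.

**Definition 2.3.** The periods are *commensurate* if $\theta\nu\in\mathcal Z^m$ for some $\theta\neq0$.

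This is the rationality condition of [1], where the entries of $\nu$ are also required to be non-zero. Together with Assumption 2.1, it implies Lagrange stability [1, Lemmas 2.1 and 2.2].

**Problem 1.** Suppose that Assumption 2.1 holds and the periods are not commensurate. For which $\omega$ is the system (1) Lagrange stable for every odd $\phi\in\Phi^\infty$?

The period of a nonlinearity which does not affect the state is irrelevant. For necessity statements only, we therefore use the following assumption.

**Assumption 2.2.** Every nonlinearity drives the zero mode: $\ell^TB_i\ne0$ for $i=1,\dots,m$.

We will use the following form of the standard cone construction [1], [2].

**Lemma 2.1.** *Suppose Assumption 2.1 holds. There exist $\epsilon>0$, $\hat\mu_i>\mu_i$ and linear coordinates $x=(\theta,y)\in\mathcal R\times\mathcal R^{n-1}$, with $d=(1,0)$, such that*

$$V(x)=|y|^2-\theta^2,\qquad \mathcal K=\{x:\theta\ge|y|\}$$

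*have the following properties.*

*(a) If $\dot x=Ax+Bw$ and $|w_i|\le\hat\mu_i|C_ix|$ for all $i$, then*

$$\dot V\le-2\lambda V-2\epsilon|x|^2. \tag{3}$$

*(b) If $\dot x-Ax-Bw\in\mathcal K$ and $|w_i|\le\hat\mu_i|C_ix|$ for all $i$ and $t\ge t_0$, and $x(t_0)\in\mathrm{int}\,\mathcal K$, then $x(t)\in\mathrm{int}\,\mathcal K$ for all $t\ge t_0$.*

*(c) Every solution of (1) satisfies $|y(t)|\le\max\{|y(t_0)|,\ \lambda^{-1}\sup|Bw+f|\}$ for $t\ge t_0$.*

These coordinates are used from now on. Since periodic nonlinearities are bounded, (c) shows that $y$ and $\theta-\ell^Tx$ are bounded along every solution. Only $\theta$ remains to be estimated.

## III. Cones with Moving Vertices

### A. A Barrier Lemma

With incommensurate periods, the line $\theta Cd$ never returns to the lattice $\Delta\mathcal Z^m$. It does return with arbitrarily small offsets $\delta$. The next lemma places a cone at such a near return. The vertex of the cone need not be a solution of (1), provided that its residual points in the right direction.

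**Lemma 3.1.** *Suppose Assumption 2.1 holds and $\phi\in\Phi^1$. There exists $\varrho>0$ with the following property. Let $u:\mathbb T^k\to\mathcal R^n$ and $\partial_\omega u$ be continuous, and let $\delta\in\mathcal R^m$ and $\theta_*\in\mathcal R$ satisfy $\|Cu+\delta\|_0\le\varrho$ and $\theta_*Cd-\delta\in\Delta\mathcal Z^m$. Define the residual*

$$\partial_\omega u(\psi)-Au(\psi)-B\phi(\psi,Cu(\psi)+\delta)-f(t), \tag{4}$$

*and let $x$ be a solution of (1) with $2|x(t_0)-u(\omega t_0)|<|\theta_*|$.*

*(a) If $\theta_*>0$ and (4) lies in $\mathcal K$ for all $\psi,t$, then $\theta(t)<\theta_*+\|u\|_0$ for $t\ge t_0$.*

*(b) If $\theta_*<0$ and (4) lies in $-\mathcal K$ for all $\psi,t$, then $\theta(t)>\theta_*-\|u\|_0$ for $t\ge t_0$.*

The choice of $u$ depends on the linearization at the origin,

$$\dot h=(A+BD_0(\omega t)C)h,\qquad D_0(\psi)=\mathrm{diag}[\partial_z\phi_i(\psi,0)]. \tag{5}$$

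Let $\Lambda(\phi)$ denote the top Lyapunov exponent of (5).

### B. The Case of a Non-zero Exponent

For $\kappa\in[\frac12,2]^m$, put $\phi_i^\kappa(\psi,z)=\kappa_i\phi_i(\psi,z/\kappa_i)$. This changes the periods to $\kappa_i\Delta_i$, and leaves the sector bounds and (5) unchanged.

**Theorem 3.1.** *Suppose Assumption 2.1 holds.*

*(a) Let $\phi\in\Phi^1$ and $\Lambda(\phi)\neq0$. There exist $c,c'>0$ such that, for all $\kappa\in[\frac12,2]^m$ and all $f$ with $\sup|f|\le c'$, the solutions of (1) with nonlinearity $\phi^\kappa$ satisfy*

$$|x(t)|\le c\,(1+|x(t_0)|),\qquad t\ge t_0.$$

*(b) If $(\ell^TB_i)(C_id)\ne0$ for some $i$, then the set $\{\phi:\Lambda(\phi)\ne0\}$ is open and dense in $\Phi^1$ for the $C^1$ topology.*

**Remark 3.1.** For time-invariant $\phi$, the condition $\Lambda(\phi)\neq0$ is simply $\det(A+BD_0C)\ne0$; see Lemma A.2. Part (a) also adds to the commensurate theory. The spacing of the cones in [1] grows with the common denominator of the period ratios, whereas $c$ does not depend on it.

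### C. The Case of a Zero Exponent

When $\Lambda(\phi)=0$, the nonlinearity may be degenerate to any order at the origin. The next theorem reduces the residual to a constant multiple of $d$. It then lies in $\mathcal K$ or in $-\mathcal K$, however small it is.

**Theorem 3.2.** *Suppose Assumption 2.1 holds and $\Lambda(\phi)=0$. Suppose also that either $\phi\in\Phi^\infty$ and $\omega$ is Diophantine, or $\phi\in\Phi^1$ and $k=1$. Then there is a continuous map $\delta\mapsto(u_\delta,\gamma(\delta))\in C^1(\mathbb T^k,\mathcal R^n)\times\mathcal R$, defined near $\delta=0$ and vanishing at $\delta=0$, such that*

$$\partial_\omega u_\delta=Au_\delta+B\phi(\psi,Cu_\delta+\delta)+\gamma(\delta)d. \tag{6}$$

## IV. Lagrange Stability with Incommensurate Periods

**Theorem 4.1.** *Suppose Assumption 2.1 holds. Suppose also that either $\phi\in\Phi^\infty$ and $\omega$ is Diophantine, or $\phi\in\Phi^1$ and $k=1$. Then the following statements hold for arbitrary periods.*

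*I. If $\phi$ is odd, the system (1) is Lagrange stable.*

*II. Drift is possible in at most one direction: either $\ell^Tx$ is bounded above along every solution, or it is bounded below along every solution.*

*III. For every $\beta_0>0$ there is a constant $\beta$ with $|\beta|<\beta_0$ such that (1) with $f=\beta d$ is Lagrange stable.*

The next theorem applies to every linear part satisfying its hypotheses and to every Liouville vector, however small the sector bounds are.

**Theorem 4.2.** *Suppose Assumption 2.1 holds and $\omega$ is Liouville. Suppose there are indices $i,j$ such that $\ell^TB_i$, $\ell^TB_j$, $\nu_i$, $\nu_j$ are non-zero and $\nu_i/\nu_j$ is irrational. Then there is an odd $\phi\in\Phi^\infty$ for which $\ell^Tx$ is unbounded above along one solution of (1) and unbounded below along another. For this $\phi$, no constant disturbance $f=\beta d$ makes (1) Lagrange stable.*

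Together, these theorems give the main result of the paper, which solves Problem 1 under Assumption 2.2.

**Theorem 4.3.** *Suppose Assumptions 2.1 and 2.2 hold. The system (1) is Lagrange stable for every odd $\phi\in\Phi^\infty$ if and only if the periods are commensurate or $\omega$ is Diophantine. The same condition is necessary and sufficient for statement II of Theorem 4.1 to hold for every $\phi\in\Phi^\infty$, and likewise for statement III.*

**Remark 4.1.** Keep the function $\phi$ of Theorem 4.2 fixed and vary only the frequency vector. By Theorem 4.1, the system is Lagrange stable for almost every frequency vector, although it is not so for $\omega$. Hence statement I cannot be obtained from a cone or Lyapunov argument which uses only the set of frozen nonlinearities $\phi(\psi,\cdot)$.

**Remark 4.2.** Oddness cannot be omitted from statement I, even for time-invariant nonlinearities. Suppose Assumptions 2.1 and 2.2 hold, and take $\phi_i(z)=c\,\mathrm{sgn}(\ell^TB_i)\sin^2(\pi z/\Delta_i)$ with $c>0$ small. Then $\ell^T\dot x=\sum_i|\ell^TB_i||w_i|$. If the solution starting at $d$ is bounded, then $w$ is integrable, and so $x(t)\to\theta_\infty d$ with $\theta_\infty\ge1$. The limit of $w$ must be zero. Hence $\theta_\infty\nu\in\mathcal Z^m$, and the periods are commensurate.

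## V. Lagrange Stabilizing Controller Synthesis without the Rationality Condition

Consider the plant of [1],

$$\dot x_p=A_px_p+B_ww+B_uu,\qquad z=C_zx_p+D_{12}u,\qquad y_p=C_yx_p+D_{21}w,$$

with $w_i=\phi_i(\omega t,z_i)$ and a controller $\dot x_c=A_cx_c+B_cy_p$, $u=C_cx_c$. Suppose that zero is an unobservable mode of $(A_p,C_y)$ or an uncontrollable mode of $(A_p,B_u)$. In the second case, linear state feedback is also allowed.

**Theorem 5.1.** *Suppose that the linear part of the closed loop satisfies conditions (i) and (ii) of Assumption 2.1. Then, for arbitrary periods, the closed loop is Lagrange stable in each of the following cases:*

*(a) $\phi\in\Phi^\infty$ is odd and $\omega$ is Diophantine;*

*(b) $\phi\in\Phi^1$ is odd, and periodic or constant in time;*

*(c) $\phi\in\Phi^1$ and the closed-loop exponent $\Lambda(\phi)$ is non-zero.*

In Theorems 4.1, 5.1 and 6.1 of [1], the Riccati conditions serve to establish (i) and (ii), and the rationality conditions serve only to produce the translation symmetry. In cases (a)–(c), the rationality conditions are therefore not needed for Lagrange stability. Neither are the Jacobian tests of [1, Theorems 5.2 and 6.2]. The closed loop need not be pendulum-like in the sense of [1].

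## VI. Illustrative Example

Two unbalanced wheels on a vibrating base are coupled by a belt with transmission ratio $g>0$. The angle of the first wheel satisfies

$$\ddot\vartheta=u-p_1(\omega t)\sin\vartheta-p_2(\omega t)\sin g\vartheta,\qquad |p_i|\le\mu_i.$$

Only the velocity is measured, and we take $u=-b\dot\vartheta$ with $b>0$. The closed loop has the form (1) with

$$A=\begin{bmatrix}0&1\\0&-b\end{bmatrix},\quad B=\begin{bmatrix}0&0\\1&1\end{bmatrix},\quad C=\begin{bmatrix}1&0\\g&0\end{bmatrix},\quad \nu=\frac1{2\pi}\begin{bmatrix}1\\g\end{bmatrix}.$$

Assumption 2.2 holds, and the periods are commensurate only if $g$ is rational.

Choose $\lambda=b/2$, $\tau_1=\mu_1$ and $\tau_2=\mu_2/g$. Condition (ii) becomes $\mu_1+g\mu_2<|s(s+b)|$ on the line $\mathrm{Re}\,s=-b/2$. Thus Assumption 2.1 holds when

$$b^2>4(\mu_1+g\mu_2).$$

By Theorem 4.1, all solutions are then bounded, whether or not $g$ is rational, if the $p_i$ are $C^1$ with a common period. The same is true if the $p_i$ are smooth and $\omega=(1,\sqrt2)$.

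On the other hand, let $g$ be irrational and $\omega=(1,\sum_{j\ge1}10^{-j!})$. Theorem 4.2 gives smooth odd torques in the same sectors, not necessarily sinusoidal, for which the angle is unbounded. This happens for every damping gain $b$ satisfying the above inequality.

## VII. Conclusions and Future Research

This paper has determined the role of the rationality condition for smooth odd quasi-periodic nonlinearities, under the pseudo-$H_\infty$ condition. It can be dropped when the time frequencies are Diophantine. When they are Liouville and every nonlinearity drives the zero mode, it is necessary for Lagrange stability of the whole class.

The construction in Theorem 4.2 uses smooth functions of compact support. The sharp condition on $\omega$ for real analytic nonlinearities, and in particular for the class $p_i(\omega t)\sin z_i$, remains open. So does the exact condition when Assumption 2.2 fails.

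## Appendix

### A. Proof of Lemma 2.1

The matrix $A+\lambda I$ has no imaginary eigenvalues, and (ii) also holds at infinity. The strict Kalman–Yakubovich–Popov lemma, which needs no controllability [14], gives $P=P^T$ for which

$$2x^TP((A+\lambda I)x+Bw)+\sum_i\tau_i\big((C_ix)^2-\mu_i^{-2}w_i^2\big)$$

is negative definite in $(x,w)$. This remains true if each $\mu_i$ is replaced by a slightly larger $\hat\mu_i$.

Take $w=0$. By the inertia theorem, $P$ has $n-1$ positive eigenvalues and one negative eigenvalue. Taking also $x=d$ gives $d^TPd<0$. Scale $P$ and $\tau$ so that $d^TPd=-1$, and complete $d$ by a $P$-orthonormal basis of its $P$-orthogonal complement. Then $x^TPx=V(x)$, and (a) follows.

If $x,r\in\mathcal K$, then $x^TPr\le0$. Hence, in (b), $\dot V\le-2\lambda V$ for as long as $x\in\mathcal K$. So $V$ stays negative, and $x$ cannot reach the boundary of $\mathcal K$.

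Since $Ad=0$, the equation for $y$ is $\dot y=A_0y+(Bw+f)_y$ for some matrix $A_0$. Applying (3) with $\theta=0$ and $w=0$ gives $y^TA_0y\le-\lambda|y|^2$. This proves (c). $\square$

### B. Proof of Lemma 3.1

By (2), $|\partial_z\phi_i(\psi,0)|\le\mu_i$. Hence $|\partial_z\phi_i(\psi,z)|\le\hat\mu_i$ for $|z|\le\varrho_1$, for some $\varrho_1>0$. Choose $0<\varrho<\varrho_1$ with $\mu_i(\varrho_1+\varrho)\le\hat\mu_i(\varrho_1-\varrho)$ for all $i$. Then

$$|\phi_i(\psi,z)-\phi_i(\psi,z_*)|\le\hat\mu_i|z-z_*|\qquad\text{for all } z\in\mathcal R,\ |z_*|\le\varrho. \tag{7}$$

For $|z|\le\varrho_1$, this is the mean value theorem. For $|z|>\varrho_1$, the left side is at most $\mu_i(|z|+\varrho)\le\hat\mu_i(|z|-\varrho)$.

In case (a), put $v=\theta_*d+u(\omega t)-x$ and $z_*=Cu(\omega t)+\delta$. By periodicity, $\dot v-Av-Bw$ equals the residual (4) at $\psi=\omega t$, where

$$w=\phi(\omega t,z_*)-\phi(\omega t,z_*-Cv).$$

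By (7), $|w_i|\le\hat\mu_i|C_iv|$. Also $v(t_0)\in\mathrm{int}\,\mathcal K$. Lemma 2.1(b) shows that the first coordinate of $v$ stays positive, which gives the claim. In case (b), apply the same argument to $-v$. $\square$

### C. Preliminary Results on the Linearized System

Call a continuous matrix function $N$ on $\mathbb T^k$ *stable* if the transition matrices of $\dot\zeta=N(\psi+\omega t)\zeta$ decay exponentially, uniformly in $\psi$. By Gronwall's inequality, this property is open in $C^0$, with locally uniform constants.

**Lemma A.1.** *If $N$ is stable and $f$ is continuous on $\mathbb T^k$, then $\partial_\omega\zeta=N\zeta+f$ has a unique continuous solution $\zeta=S(N)f$. For each $r$, the map $(N,f)\mapsto\zeta$ takes $C^r$ functions continuously to $C^r$ functions. Moreover,*

$$\|\zeta\|_r\le c_r(\|f\|_r+\|N\|_r\|f\|_0), \tag{8}$$

*where $c_r$ is uniform on a $C^0$ neighborhood of any stable function.*

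*Proof:* For $r=0$, use the variation of constants formula on $(-\infty,0]$. Let a superscript $s$ denote translation by $s$ in the $j$th coordinate of $\psi$. Then

$$\zeta^s-\zeta=S(N)\big[(N^s-N)\zeta^s+f^s-f\big].$$

For $C^1$ data, division by $s$ gives $\partial_j\zeta=S(N)[(\partial_jN)\zeta+\partial_jf]$ in the limit. Regularity and continuity follow by induction, and Leibniz's rule gives

$$\|\zeta\|_r\le c\Big(\|f\|_r+\sum_{j=1}^r\|N\|_j\|\zeta\|_{r-j}\Big).$$

By interpolation, the $j$th term of the sum is at most $c(\|N\|_r\|\zeta\|_0)^{j/r}(\|N\|_0\|\zeta\|_r)^{1-j/r}$. Young's inequality and the case $r=0$ now give (8). $\square$

Let $D$ be a continuous diagonal matrix function on $\mathbb T^k$. Partition $F=A+BDC$ according to $x=(\theta,y)$. For $\eta\in\mathcal R^{n-1}$, define

$$a=F_{11}+F_{12}\eta,\qquad N=F_{22}-\eta F_{12},\qquad R(D,\eta)=F_{21}+F_{22}\eta-a\eta.$$

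The derivative of $R$ with respect to $\eta$ is $N-aI$. Suppose that $\eta$ solves the Riccati equation

$$\partial_\omega\eta=R(D,\eta). \tag{9}$$

Then the substitution $h=(\xi,\ \xi\eta+\zeta)$ transforms $\partial_\omega h=Fh+f$, where $f=(f_1,f_2)$, into

$$\partial_\omega\xi=a\xi+F_{12}\zeta+f_1,\qquad \partial_\omega\zeta=N\zeta+f_2-\eta f_1. \tag{10}$$

When $n=1$, the variables $\eta$ and $\zeta$ are absent.

**Lemma A.2.** *Suppose Assumption 2.1 holds and $|D_{ii}|\le\hat\mu_i$ for all $i$. Then (9) has a unique continuous solution with $\|\eta\|_0<1$. For this solution, $N$ and $N-aI$ are stable, and $\langle a\rangle$ is the top Lyapunov exponent of $\dot h=F(\omega t)h$. If $D$ is smooth, so is $\eta$.*

*Proof:* Fix $\psi$. By (3) and $|V(h)|\le|h|^2$, the solutions of $\dot h=F(\psi+\omega t)h$ satisfy both of the inequalities

$$V(h(t))\le e^{-2(\lambda\pm\epsilon)(t-s)}V(h(s)),\qquad t\ge s. \tag{11}$$

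The ratio $\eta=y/\theta$ of the components of $h$ obeys $\dot\eta=R(D,\eta)$. By (3), this vector field points strictly inward on the unit sphere. By compactness, the ball $|\eta|\le\rho_0$ is forward invariant for every $\rho_0<1$ sufficiently close to $1$, for all $\psi$.

Consider a trajectory $\eta(t)$ in this ball, and put $c_0=(1-\rho_0^2)^{-1/2}$. Applying (11) to $h=\exp(\int a)\,(1,\eta)$ gives

$$\exp\int_s^ta\ \ge\ c_0^{-1}e^{(\epsilon-\lambda)(t-s)}. \tag{12}$$

Next let $\dot\zeta=N\zeta$ on $[s,t]$. Solve $\dot\xi=a\xi+F_{12}\zeta$ with $\xi(t)=0$, and put $h=(\xi,\xi\eta+\zeta)$. Then $V(h(t))=|\zeta(t)|^2$, while at time $s$,

$$V(h)\le(\rho_0|\xi|+|\zeta|)^2-\xi^2\le c_0^2|\zeta|^2.$$

Hence (11) gives

$$|\zeta(t)|\le c_0e^{-(\lambda+\epsilon)(t-s)}|\zeta(s)|. \tag{13}$$

By (12) and (13), the transition matrix of $N-aI$ has norm at most $c_0^2e^{-2\epsilon(t-s)}$. The ball is convex, so the Riccati flow contracts distances in it by this factor. Start the flow from $0$ at time $-T$ and evaluate it at time $0$. As $T\to\infty$, the result converges uniformly in $\psi$ to a continuous solution of (9). Contraction also gives uniqueness.

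Time averages of $a$ converge uniformly to $\langle a\rangle$. The claim about the exponent therefore follows from (10), (12) and (13).

Finally, let $D$ be smooth. With the translation notation used above,

$$\partial_\omega(\eta^s-\eta)=N_s(\eta^s-\eta)+R(D^s,\eta^s)-R(D,\eta^s),$$

where $N_s\to N-aI$ uniformly as $s\to0$. Lemma A.1 gives $\partial_j\eta=S(N-aI)[R_D(D,\eta)\,\partial_jD]$. If $\eta\in C^r$, the right side is in $C^r$. So $\eta$ is smooth by induction. $\square$

### D. Proof of Theorem 3.1

(a) Apply Lemma A.2 with $D=D_0$. The equation $\partial_\omega h=Fh+d$ has a continuous solution. Indeed, in (10) we have $\zeta=-S(N)\eta$. The scalar equation for $\xi$ is solved by variation of constants, over the past if $\langle a\rangle<0$ and over the future if $\langle a\rangle>0$.

We have $\phi^\kappa(\psi,z)=D_0(\psi)z+o(|z|)$, uniformly in $\psi$ and $\kappa$. Also, (7) holds for every $\phi^\kappa$ with $\varrho/2$ in place of $\varrho$. Take $u=\pm sh$, $|\delta|\le s^2$ and $|f|\le s^2$. The residual (4) is then $\pm sd+o(s)$, uniformly as $s\to0$. Fix $s>0$ so small that the residual lies in $\pm\mathcal K$ and $\|Cu+\delta\|_0\le\varrho/2$. Put $c'=s^2$.

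By Dirichlet's simultaneous approximation theorem, there is an integer $j_0$, depending only on $s$ and $\Delta$, with the following property. For every $L>0$ and every $\kappa$, some integer $1\le j\le j_0$ puts $jL\,Cd$ within distance $s^2$ of the lattice $M_\kappa\Delta\mathcal Z^m$.

Take $L=2(|x(t_0)|+s\|h\|_0)+1$, and apply Lemma 3.1 with $\theta_*=\pm jL$. This gives $|\theta(t)|\le j_0L+s\|h\|_0$. Lemma 2.1(c) completes the estimate.

(b) Let $X$ be the Banach space of continuous $\eta$ with continuous $\partial_\omega\eta$. The map $(D,\eta)\mapsto\partial_\omega\eta-R(D,\eta)$ is polynomial from $C^0\times X$ to $C^0$. At the solution in Lemma A.2, its derivative in $\eta$ has the inverse $S(N-aI)$. By the implicit function theorem, $\langle a\rangle$ is a real analytic function of $D$ on the set where $\|D_{ii}\|_0<\hat\mu_i$ for all $i$; compare [15]. This gives openness.

Let $\phi^0_i=s\frac{\Delta_i}{2\pi}\sin(2\pi z/\Delta_i)$ for the given index $i$, and let the other components of $\phi^0$ be zero. Perturbation of the simple zero eigenvalue gives

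$$\Lambda(\phi^0)=s(\ell^TB_i)(C_id)+O(s^2)\neq0$$

for small $s>0$. By analyticity, $\Lambda$ has finitely many zeros on the segment joining any $\phi\in\Phi^1$ to $\phi^0$. This gives density. $\square$

### E. Proof of Theorem 3.2

We use the Nash–Moser theorem on finite products of copies of $C^\infty(\mathbb T^k)$ and $\mathcal R$. A map $\mathcal P$ between open subsets of such spaces is *tame* if it is continuous and, near each point, satisfies $\|\mathcal P(p)\|_r\le c_r(1+\|p\|_{r+r_0})$ for some $r_0$ and all $r$. It is *smooth tame* if it is smooth and it and all its derivatives are tame. Compositions of tame maps are tame, and nonlinear differential operators with smooth coefficients are smooth tame.

**Lemma A.3** ([16, Theorems II.3.1.1 and III.1.1.1]). *Let $\mathcal P$ be smooth tame. Suppose that $\mathcal P'(p)$ is invertible for all $p$ near $p_0$, and that $(p,q)\mapsto\mathcal P'(p)^{-1}q$ is tame. Then $\mathcal P$ has a smooth tame local inverse at $p_0$.*

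Writing $u_1$ for the first component of $u$, define

$$\mathcal P(u,\gamma,\delta)=\big(\partial_\omega u-Au-B\phi(\psi,Cu+\delta)-\gamma d,\ \langle u_1\rangle,\ \delta\big).$$

We have $\mathcal P(0)=0$. It suffices to invert $\mathcal P$ near $0$, since $\mathcal P^{-1}(0,0,\delta)$ then solves (6). The derivative of $\mathcal P$ is block triangular. Its diagonal blocks are the identity in $\delta$ and

$$\mathcal L(D)(h,g)=\big(\partial_\omega h-(A+BDC)h-gd,\ \langle h_1\rangle\big),$$

where $D=\partial_z\phi(\psi,Cu+\delta)$. Its off-diagonal block is multiplication by $-BD$.

*Step 1: $\mathcal L(D_0)$ is injective.* Take $\eta$ and $a$ from Lemma A.2. Since $\langle a\rangle=\Lambda(\phi)=0$, either hypothesis of the theorem gives a $C^1$ solution of $\partial_\omega v=a$. Then $h^0=e^v(1,\eta)$ satisfies $\partial_\omega h^0=Fh^0$ and takes values in $\mathrm{int}\,\mathcal K$.

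Suppose $\mathcal L(D_0)(h,g)=0$. If $g=0$, then (10) shows that $\zeta=0$ and that $e^{-v}\xi$ is constant. As $\langle\xi\rangle=0$, we get $h=0$.

If $g\ne0$, scale so that $g=1$. Let $s$ be the least number for which $\tilde h=h+sh^0$ takes all its values in $\mathcal K$. At some point $\psi_0$, the function $V(\tilde h)$ attains its maximum value $0$. By (3), at this point,

$$0=\partial_\omega V(\tilde h)\le-2\epsilon|\tilde h|^2-2\tilde h_1.$$

So $\tilde h(\psi_0)=0$, and hence $\partial_\omega\tilde h_1(\psi_0)=1$. This is impossible, because $\tilde h_1\ge0$ has a minimum at $\psi_0$.

*Step 2: the case $k=1$.* Here $\mathcal P$ is a $C^1$ map from $C^1\times\mathcal R\times\mathcal R^m$ to $C^0\times\mathcal R\times\mathcal R^m$. The operator $\mathcal L(D_0)$ is a compact perturbation of the isomorphism $(h,g)\mapsto(\partial_\omega h+h,g)$. Being injective, it is invertible, and the ordinary inverse function theorem applies.

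From now on, $\phi$ is smooth and $\omega$ is Diophantine.

*Step 3: dependence of $\eta$ on $D$.* Consider the map $(D,\eta)\mapsto(D,\ \partial_\omega\eta-R(D,\eta))$ near $D_0$ and the smooth solution from Lemma A.2. Its derivative is block triangular, and the nontrivial diagonal block has the inverse $S(N-aI)$. This inverse is tame by Lemma A.1. By Lemma A.3, equation (9) has a solution $\eta(D)$ which is a smooth tame function of $D$ near $D_0$.

*Step 4: inversion of $\mathcal L(D)$.* For real $b$, let $E(b)$ multiply the $q$th Fourier coefficient by $(2\pi\mathrm i\,q^T\omega-b)^{-1}$ for $q\neq0$, and by $0$ for $q=0$. Since $|2\pi\mathrm i\,q^T\omega-b|\ge2\pi|q^T\omega|$, the Diophantine condition gives

$$\|E(b)f\|_r\le c_r\|f\|_{r+r_0},$$

with $r_0$ and $c_r$ independent of $b$. Also $E(b)-E(b')=(b-b')E(b)E(b')$. Hence $(b,f)\mapsto E(b)f$ is tame.

For $D$ near $D_0$, put $\bar a=\langle a\rangle$ and $v=E(0)a$, so that $\partial_\omega v=a-\bar a$. For a function $f=(f_1,f_2)$ on the torus, put

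$$\tilde f=e^{-v}\big[f_1+F_{12}S(N)(f_2-\eta f_1)\big],$$

and define $\tilde d$ in the same way.

To solve $\mathcal L(D)(h,g)=(f,s)$, use (10) with $f+gd$ in place of $f$. The second equation gives $\zeta=S(N)(f_2-\eta f_1-g\eta)$. With $\xi=e^v\chi$, the first becomes $\partial_\omega\chi-\bar a\chi=\tilde f+g\tilde d$. Thus $\chi=\chi_0+E(\bar a)(\tilde f+g\tilde d)$, and the remaining conditions on the numbers $\chi_0,g$ are

$$\begin{bmatrix}\bar a&\langle\tilde d\rangle\\ \langle e^v\rangle&\langle e^vE(\bar a)\tilde d\rangle\end{bmatrix}\begin{bmatrix}\chi_0\\ g\end{bmatrix}=\begin{bmatrix}-\langle\tilde f\rangle\\ s-\langle e^vE(\bar a)\tilde f\rangle\end{bmatrix}.$$

The matrix depends continuously on $D$. By Step 1 it is nonsingular at $D_0$, and so it is nonsingular near $D_0$. Hence $\mathcal L(D)$ is invertible there, and the formulas express its inverse as a composition of tame maps. Lemma A.3 now applies to $\mathcal P$. $\square$

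### F. Proof of Theorem 4.1

If $\Lambda(\phi)\neq0$, all three statements follow from Theorem 3.1, with $\beta=0$. Otherwise, take $u_\delta$ and $\gamma$ from Theorem 3.2.

Let $\mathcal H$ be the closure of the line $\{\theta Cd\}$ in the compact group $\mathcal R^m/\Delta\mathcal Z^m$. By Kronecker's theorem, the line visits every nonempty open subset of $\mathcal H$ at arbitrarily large positive and negative values of $\theta$. Let $\mathcal W$ be a small open neighborhood of $0$ in $\mathcal H$, whose points we identify with small vectors $\delta$. Choose it so that (6) holds and $\|Cu_\delta+\delta\|_0\le\varrho$ on $\mathcal W$.

For $f=\beta d$, the residual (4) of $u_\delta$ is $(\gamma(\delta)-\beta)d$. Lemma 3.1 therefore gives two facts:

- If $\gamma\ge\beta$ on a nonempty open subset of $\mathcal W$, then $\theta$ is bounded above along every solution.
- If $\gamma\le\beta$ on such a subset, then $\theta$ is bounded below along every solution.

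Take $\beta=0$. Either $\gamma>0$ at some point of $\mathcal W$, and hence on an open subset, or $\gamma\le0$ on all of $\mathcal W$. This proves II.

If $\phi$ is odd, then $-x$ is a solution whenever $x$ is. Hence II and Lemma 2.1(c) imply I.

For III, take $\beta=0$ if $\gamma$ vanishes on $\mathcal W$. Otherwise, choose $\delta_1\in\mathcal W$ with $\gamma(\delta_1)\ne0$. For every $\beta$ strictly between $\gamma(0)=0$ and $\gamma(\delta_1)$, both facts apply. $\square$

### G. Proof of Theorem 4.2

Number the two given channels $1$ and $2$, and set the other nonlinearities to zero. For $i=1,2$, let $g_i^s$ be the time-$s$ flow of the scalar equation $d\theta/ds=\sin2\pi\nu_i\theta$. We first show that each channel can realize its flow exactly on the line $\mathcal Rd$, leaving no transient in the other states.

**Lemma A.4.** *Let $i\in\{1,2\}$ and $t_1<t_2$. There exist $s_0>0$ and a smooth function $p_i(t,z,s)$, defined for $|s|<s_0$, which is odd and $\Delta_i$-periodic in $z$, vanishes for $t$ outside a compact subset of $(t_1,t_2)$, and satisfies $|\partial_zp_i|\le\mu_i$. Moreover, for every $\theta$, the solution of*

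$$\dot x=Ax+B_ip_i(t,C_ix,s),\qquad x(t_1)=\theta d,$$

*satisfies $x(t_2)=g_i^s(\theta)d$.*

*Proof:* The spectral projection $d\ell^T$ is a polynomial in $A$, and $\ell^TB_i\ne0$. So $d$ lies in the controllable subspace of $(A,B_i)$. Hence there is a smooth input $w_0$, compactly supported in $(t_1,t_2)$, whose response $X(t)$ goes from $X(t_1)=0$ to $X(t_2)=d$.

The function $e_s(\theta)=g_i^s(\theta)-\theta$ is odd and has period $1/|\nu_i|$, and its derivative is $O(s)$. The input $e_s(\theta)w_0(t)$ produces the trajectory $x(t)=\theta d+e_s(\theta)X(t)$, which has the required end points. Its output is

$$z=\nu_i\Delta_i\theta+e_s(\theta)C_iX(t).$$

For small $s$ and each $t\in[t_1,t_2]$, the map $\theta\mapsto z$ is an odd diffeomorphism of $\mathcal R$ which takes $\theta+1/\nu_i$ to $z+\Delta_i$. Let $\Theta(t,z,s)$ be its inverse, and put $p_i=w_0(t)\,e_s(\Theta(t,z,s))$. This feedback reproduces the above input, and $\partial_zp_i=O(s)$ uniformly. $\square$

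Since $\omega$ is Liouville, $k\ge2$. After reversing one coordinate of the torus if necessary, we may write $\omega=(\alpha,1)/T$ with $T>0$. The rotation by $\alpha$ of $\mathbb T^{k-1}$ has dense forward orbits, and

$$\inf_{q\ne0}\ |q|^r\,\mathrm{dist}(q^T\alpha,\mathcal Z)=0\qquad\text{for every } r. \tag{14}$$

Apply Lemma A.4 to channel $1$ on $(0,T/2)$ and to channel $2$ on $(T/2,T)$, with a common $s_0$. Let $a=(a_1,a_2)$ be a smooth function on $\mathbb T^{k-1}$ with $\|a\|_0<s_0$. For $\psi=(\psi',\psi_k)$ with $0\le\psi_k<1$, define

$$\phi_i(\psi,z)=p_i\big(T\psi_k,\ z,\ a_i(\psi'-\psi_k\alpha)\big),\qquad i=1,2. \tag{15}$$

These functions vanish for $\psi_k$ near $0$ and $1$, so they are smooth on the torus. Thus $\phi\in\Phi^\infty$ is odd.

For $\xi\in\mathbb T^{k-1}$, put

$$H_a(\xi)=g_2^{a_2(\xi)}\circ g_1^{a_1(\xi)},\qquad H_a^j(\xi)=H_a(\xi+(j-1)\alpha)\circ\dots\circ H_a(\xi).$$

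The solution of (1) with $x(0)=d$ satisfies $x(jT)=\theta_j(a)\,d$, where $\theta_j(a)$ is the image of $1$ under $H_a^j(0)$. It remains to choose $a$ so that this sequence is unbounded above.

Let $U$ be an open neighborhood of $0$ in $\mathbb T^{k-1}$. Call $a$ *neutral on $U$* if $a=0$ on $U$, and $H_a^j(\xi)$ is the identity whenever $\xi$ and $\xi+j\alpha$ both lie in $U$.

**Lemma A.5.** *Let $a$ be smooth and neutral on $U$, let $r\ge1$ be an integer, and let $L,\varepsilon_0>0$. There is a smooth $b$ with $\|b\|_r<\varepsilon_0$ such that $a+b$ is neutral on some $U'$ and $\theta_j(a+b)>L$ for some $j$.*

*Proof:* *Step 1: a loop of diffeomorphisms.* Since $\nu_1/\nu_2$ is irrational, the functions $\sin2\pi\nu_1\theta$ and $\sin2\pi\nu_2\theta$ have no common zero in $(0,\infty)$. The group generated by their flows therefore has only open orbits in $(0,\infty)$. By connectedness, it has just one. So some composition $W=g_{i_l}^{s_l}\circ\dots\circ g_{i_1}^{s_1}$ satisfies $W(1)>L$.

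Choose $l$ disjoint closed intervals in $(0,\frac12)$, in increasing order. Choose smooth functions $J_1,J_2$ on $[0,\frac12]$ which vanish at $0$ and are locally constant outside these intervals. On the $j$th interval, let $J_{i_j}$ change by $s_j$ while the other function stays constant. Extend $J_1,J_2$ to smooth even functions of period $1$.

Let $\Gamma(s)$ be the solution map, from $0$ to $s$, of

$$d\theta/ds=J_1'(s)\sin2\pi\nu_1\theta+J_2'(s)\sin2\pi\nu_2\theta.$$

The motion on $[\frac12,1]$ retraces the motion on $[0,\frac12]$, so $\Gamma$ has period $1$. Near $s=0$, we have $J_1=J_2=0$ and $\Gamma=\mathrm{id}$. Near $s=\frac12$, we have $\Gamma=W$. The supports of $J_1'$ and $J_2'$ are a positive distance apart. Hence, whenever $|s'-s|$ is less than this distance,

$$\Gamma(s')\circ\Gamma(s)^{-1}=g_2^{J_2(s')-J_2(s)}\circ g_1^{J_1(s')-J_1(s)}. \tag{16}$$

*Step 2: a slow phase which advances only on $U$.* Finitely many sets $U-j\alpha$, $j\ge0$, cover the torus. Let $\{\chi_j\}$ be a subordinate smooth partition of unity, and put

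$$\rho(\xi)=\sum_j\chi_j(\xi-j\alpha),\qquad v(\xi)=v_0-\sum_j\sum_{i=1}^{j}\chi_j(\xi-i\alpha),$$

with $v_0$ chosen so that $v(0)=0$. Then $\rho\ge0$ is supported in $U$, and $v(\xi+\alpha)-v(\xi)=\rho(\xi)-1$.

By (14), we can choose $q\ne0$ with $q^T\alpha\equiv\varepsilon\pmod 1$, where $\varepsilon>0$ and $\varepsilon|q|^r$ is as small as we wish. Define $\sigma(\xi)=q^T\xi+\varepsilon v(\xi)$ modulo $1$. Then

$$\sigma(\xi+\alpha)=\sigma(\xi)+\varepsilon\rho(\xi). \tag{17}$$

Put

$$b_i=J_i(\sigma+\varepsilon\rho)-J_i(\sigma)=\varepsilon\rho\int_0^1J_i'(\sigma+s\varepsilon\rho)\,ds.$$

The function $b$ is supported in $U$, and $\|b\|_r\le c\,\varepsilon|q|^r$ with $c$ independent of $q$. We may thus assume that $\|b\|_r<\varepsilon_0$, and that $\varepsilon\|\rho\|_0$ is as small as is needed below.

*Step 3: the perturbed system traverses the loop.* Let $\xi\in U$. Since $a(\xi)=0$, equations (16) and (17) give

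$$H_{a+b}(\xi)=\Gamma(\sigma(\xi+\alpha))\circ\Gamma(\sigma(\xi))^{-1}.$$

Let $j\ge1$ be the first return time of $\xi$ to $U$. At the intermediate points, $b$ and $\rho$ vanish. So $\sigma(\xi+j\alpha)=\sigma(\xi+\alpha)$. Also, the intermediate factors of $H^j_{a+b}(\xi)$ compose to $H_a^j(\xi)=\mathrm{id}$, because $H_a(\xi)=\mathrm{id}$. Therefore

$$H^j_{a+b}(\xi)=\Gamma(\sigma(\xi+j\alpha))\circ\Gamma(\sigma(\xi))^{-1} \tag{18}$$

for the first return, and hence for every return.

We have $\sigma(0)=0$. Choose a neighborhood $U'\subset U$ of $0$ on which $\sigma$ and $\sigma+\varepsilon\rho$ lie in the interval about $0$ where $J_1=J_2=0$ and $\Gamma=\mathrm{id}$. By (18), $a+b$ is neutral on $U'$.

Finally, $\sigma(j\alpha)$ is represented by the real number $\varepsilon(j+v(j\alpha))$. These numbers start at $0$ and tend to infinity. Between consecutive returns of $j\alpha$ to $U$, they increase by at most $\varepsilon\|\rho\|_0$. So at some return they lie in the interval about $\frac12$ where $\Gamma=W$. There, (18) gives $\theta_j(a+b)=W(1)>L$. $\square$

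We can now complete the proof of Theorem 4.2. Start with $a^{(0)}=0$, which is neutral on the whole torus, and put $\varepsilon_1=s_0/4$. At stage $r\ge1$, Lemma A.5 gives a neutral $a^{(r)}$ and an integer $j_r$ with

$$\|a^{(r)}-a^{(r-1)}\|_r<\varepsilon_r,\qquad \theta_{j_r}(a^{(r)})>r.$$

Choose $0<\varepsilon_{r+1}\le\varepsilon_r/2$ so that $\theta_{j_r}(a)>r$ whenever $\|a-a^{(r)}\|_0\le2\varepsilon_{r+1}$. The sequence $a^{(r)}$ converges in $C^\infty$. Its limit $a$ satisfies $\|a\|_0<s_0$ and $\theta_{j_r}(a)>r$ for every $r$.

With the nonlinearity (15), let $x^*$ be the solution with $x^*(0)=d$. Then $\ell^Tx^*$ is unbounded above. By oddness, $-x^*$ is a solution along which $\ell^Tx$ is unbounded below.

Now let $\beta\ge0$, and let $x$ solve (1) with $f=\beta d$ and $x(0)=2d$. Since $|\partial_z\phi_i|\le\mu_i$ everywhere, Lemma 2.1(b) shows that $x-x^*$ stays in $\mathcal K$. So $x$ is unbounded. The case $\beta<0$ follows by oddness. $\square$

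### H. Proofs of Theorems 4.3 and 5.1

If the periods are commensurate, Lemma 3.1 applies with $u=0$, $\delta=0$ and arbitrarily large $\theta_*$ of either sign. So (1) is Lagrange stable for every $\phi\in\Phi^1$, as in [1], and statements I–III hold. If $\omega$ is Diophantine, Theorem 4.1 applies.

If neither condition holds, then $\omega$ is Liouville and two non-zero entries of $\nu$ have an irrational ratio. By Assumption 2.2, Theorem 4.2 applies and gives an odd $\phi$ for which I, II and III all fail. This proves Theorem 4.3.

In Theorem 5.1, the unobservable or uncontrollable zero mode gives a right or left null vector of the closed-loop state matrix. Hence the closed loop satisfies Assumption 2.1. Cases (a) and (b) follow from Theorem 4.1, and case (c) follows from Theorem 3.1. $\square$
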